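# Inference from Finely Summarized Counts: The Minimal Group Size for Sample Quasi-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample quasi-likelihood gives Gaussian process regression a closed form by replacing each group of non-Gaussian outputs with one Gaussian observation. Small groups preserve the input locations, whereas the Gaussian replacement favors large groups. This study asks how small the groups can be for Poisson outputs when the summary statistic and its variance may be chosen freely. Let $n^{-\rho}$ be the scale of the posterior standard deviation given $n$ data points. With the usual maximum likelihood statistic, reproducing the exact posterior at new inputs takes about $n^{\rho}$ counts per group. We construct a statistic that succeeds as soon as the expected count per group exceeds $(2\rho/\pi^2)\log n$ by a fixed factor. No statistic and variance with subpolynomial second moments can lower this constant. For the Gaussian covariance function, the requirement thus falls from $\sqrt n$ to $\pi^{-2}\log n$. In up to three dimensions, the guarantee also holds when the inputs are replaced by group centroids.

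## 1 Introduction

Counts of diseases, accidents, and insurance claims are often modeled by a Poisson likelihood whose log intensity has a Gaussian process prior. The posterior has no closed form. For data released in groups, Shikuri (2024) proposed two approximations that restore one. The input approximation moves every input to a representative feature of its group. The sample quasi-likelihood then treats a summary statistic as a Gaussian observation, with a variance computed from the same group.

These approximations make opposite demands on granularity. Refining the groups improves the first, but leaves fewer outputs behind each Gaussian observation. Each observation carries a small bias, and pooling many groups reduces the posterior variance without reducing this bias. Shikuri (2024) notes the deterioration for small groups and leaves the choice of other statistics open. This raises a design question: over all summary statistics and variances, what is the smallest group size at which the closed form still gives the right posterior?

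In this study, we answer the question for the Poisson likelihood. We first show that the maximum likelihood statistic needs groups of polynomial size. We then construct a nearly unbiased estimator of the logarithm of a Poisson mean. For all means above $M$, its bias is at most $\exp(-(\pi^2/2-o(1))M)$, which improves the exponent $2$ of Grassberger (2003). Logarithmic groups therefore suffice (Theorem 4.3). A matching lower bound, under a moment condition, allows the variance to depend on the outputs as well (Theorem 5.2). Finally, we combine the construction with the input approximation (Theorem 6.1).

## 2 Related Work

Weighted least squares on transformed counts goes back at least to Berkson (1953), and Davis (1985) studied it with many groups. Related Gaussian replacements appear in classification (Milios et al. 2018) and in Max-and-Smooth (Hrafnkelsson et al. 2021). Brown, Cai, and Zhou (2010) obtained optimal estimation rates with a mean-matching transformation and bins of about $n^{1/4}$ observations. Villejo et al. (2026) instead model the aggregation explicitly.

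The closest bias corrections come from entropy estimation. Grassberger (2003) gave statistics whose biases decay like $e^{-\mu}$ and $e^{-2\mu}$ at Poisson mean $\mu$, and searched numerically for further corrections. Our construction starts from his second statistic. The family of Schürmann (2004) achieves faster decay only with exponentially growing terms, which inflate the variance (Grassberger 2021). The idea of analyzing the bias of bounded estimators by complex analysis on a strip appears in Polyanskiy, Suresh, and Wu (2017). We know of no earlier derivation of the exponent $\pi^2/2$, or of a lower bound that covers general data-dependent variances.

## 3 Preliminaries

### 3.1 Notations

Limits are taken as $n\to\infty$, and $C$ denotes constants independent of $n$. We write $A_n\preceq B_n$ if $\mathbb P(|A_n|>n^\varepsilon B_n)\to0$ for every $\varepsilon>0$. For deterministic quantities this means $|A_n|\le n^{o(1)}B_n$. Indexed bounds are uniform in the index. Let $S_\mu$ denote a Poisson variable with mean $\mu$, let $\psi$ denote the digamma function, and let $E_1(x)\equiv\int_x^\infty e^{-t}t^{-1}dt$.

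### 3.2 Gaussian Process Regression

Let $\mathcal X=[0,1]^d$ and let the prior be $f\sim\mathcal{GP}(0,k)$. The covariance function is Matérn with smoothness $\nu>d$, or Gaussian, for which we set $\nu=\infty$. Its hyperparameters are fixed, and $\mathcal H$ is its reproducing kernel Hilbert space. Define
$$\rho\equiv\frac{\nu}{2\nu+d}\in\Bigl(\frac13,\frac12\Bigr].$$

Divide $\mathcal X$ into $m$ equal cubes. Cube $j$ contains a representative feature $z_j$ and $r$ inputs, where $n=mr$ and $1\le r\le n^{2/3}$. Let $\omega_i$ be the cube of input $x_i$. The outputs $y_i$ are independent Poisson variables with means $\lambda_i\equiv e^{f_0(x_i)}$. The total in group $j$ is $s_j$, with mean $\mu_j$. Until Section 6 we take $x_i=z_{\omega_i}$, so that the input approximation causes no error.

We call $f_0$ *regular* if there are $g_n\in\mathcal H$ with
$$\|g_n\|_{\mathcal H}^2+n\|g_n-f_0\|_\infty^2\preceq n^{1-2\rho}.$$
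Elements of $\mathcal H$ and constants are regular. In the Matérn case, so is almost every path of the prior (Appendix A.1). For $\lambda_0>0$, let $\mathcal F(\lambda_0)$ be the set of regular $f_0$ with $e^{f_0}\ge\lambda_0$. Every group then has expected count at least $\lambda_0r$.

**Definition 3.1.** A *rule* is a pair of functions $t:\mathbb N_0^r\to\mathbb R$ and $w:\mathbb N_0^r\to[0,\infty)$, which may depend on $n$. Applied to the outputs of group $j$, it gives a summary statistic $t_j$ and a variance $1/w_j$. Groups with $w_j=0$ are omitted.

Let $X_*$ consist of a fixed number $n_*$ of new inputs, drawn uniformly and independently of each other and of the data. Put $f_*\equiv f(X_*)$ and $V\equiv\operatorname{diag}(1/w_j)$. The sample quasi-likelihood posterior of $f_*$ is $\mathcal N(\mu_q,\Sigma_q)$, where
$$\mu_q\equiv K_{*u}(K_{uu}+V)^{-1}(t_j)_j,\qquad \Sigma_q\equiv K_{**}-K_{*u}(K_{uu}+V)^{-1}K_{u*}.$$
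The subscripts $u$ and $*$ of the Gram matrices refer to $(z_j)_j$ and $X_*$.

**Definition 3.2.** A rule is *exact at $f_0$* if the total variation distance between $\mathcal N(\mu_q,\Sigma_q)$ and the complete-data Poisson posterior $p(f_*\mid y)$ tends to zero in probability.

## 4 Corrected Summary Statistics

For a group with total $s\ge1$, the rule of Shikuri (2024) takes the mode $t=\log(s/r)$ and the curvature $w=s$ of the log likelihood. We keep this variance and change only the statistic:
$$w=s,\qquad t=T(s)-\log r. \tag{1}$$
The performance of such a rule is governed by
$$b(\mu)\equiv\mathbb E\,T(S_\mu+1)-\log\mu .$$

**Lemma 4.1.** Suppose that $|T(s)-\log s|\le C/s+\delta_nr^{-1/2}$ for all $s\ge1$, where $\delta_n\to0$.

(a) Let $f_0$ be regular. If $r\to\infty$ and $b(\mu_j)\preceq n^{-\rho-\varepsilon}$ for some $\varepsilon>0$, then (1) is exact at $f_0$.

(b) If (1) is exact at the constant $\log\lambda$, then $b(r\lambda)\preceq n^{-\rho}$.

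*Proof.* See Appendix B.1. ∎

For $T(s)=\log s$, the bias $b(\mu)$ has order $1/\mu$ (Appendix B.1). Grassberger (2003, Eqs. 21, 30, and 33) introduced
$$G(s)\equiv\psi(s)+(-1)^s\int_0^1\frac{x^{s-1}}{1+x}\,dx$$
and proved identities equivalent to
$$\mathbb E\,\psi(S_\mu+1)=\log\mu+E_1(\mu),\qquad \mathbb E\,G(S_\mu+1)=\log\mu+E_1(2\mu). \tag{2}$$
Both statistics are within $2/s$ of $\log s$.

The remainder $E_1(2\mu)$ is a mixture of the functions $e^{-\mu/\zeta}$ over $0<\zeta<1/2$. Their unbiased estimators $(1-1/\zeta)^{S_\mu}$ grow exponentially. On the line $\operatorname{Re}\zeta=1/2$, however, these estimators have modulus one, so we move the mixture to that line. For $M\ge1$, define
$$B(\zeta)\equiv\exp\Bigl(\pi M\cot\pi\zeta-\pi^2(M-M^{3/4})\bigl(\tfrac12-\zeta\bigr)\Bigr),$$
$$D_M(s)\equiv\int_0^{1/2}\frac{1+\alpha}{\alpha B(\alpha)}\left[\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{(1-1/\zeta)^{s-1}B(\zeta)}{(1+\zeta)(\zeta-\alpha)}\,d\zeta\right]d\alpha ,$$
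and $T_M\equiv G-D_M$. By conjugation symmetry, $T_M$ is real.

**Lemma 4.2.** There is an absolute constant $C$ such that
$$\sup_{s\ge1}|D_M(s)|\le CM^{-2/3},\qquad \sup_{\mu\ge M}\bigl|\mathbb E\,T_M(S_\mu+1)-\log\mu\bigr|\le Ce^{-\frac{\pi^2}{2}(M-M^{3/4})}.$$

*Proof.* See Appendix B.2. ∎

**Theorem 4.3.** Suppose that
$$\liminf\frac{\lambda_0r}{\log n}>\frac{2\rho}{\pi^2}.$$
Then the rule (1) with $T=T_{\lambda_0r}$ is exact at every $f_0\in\mathcal F(\lambda_0)$.

*Proof.* Since $\mu_j\ge\lambda_0r$, Lemma 4.2 gives the hypotheses of Lemma 4.1(a), with $\delta_n=O(r^{-1/6})$. ∎

The values $T_M(s)$ can be tabulated in advance, so inference still consists of one Gaussian regression. Table 1 compares the four statistics.

| $T(s)$ | Bias $b(\mu)$ | Threshold for $\lambda_0r$ |
|---|---|---|
| $\log s$ | of order $1/\mu$ | $n^{\rho}$ |
| $\psi(s)$ | $E_1(\mu)$ | $\rho\log n$ |
| $G(s)$ | $E_1(2\mu)$ | $(\rho/2)\log n$ |
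| $T_M(s)$, $M=\lambda_0r$ | at most $e^{-(\pi^2/2-o(1))M}$ in modulus for $\mu\ge M$ | $(2\rho/\pi^2)\log n$ |

*Table 1: Thresholds for exactness on $\mathcal F(\lambda_0)$. Each rule succeeds above its threshold and fails below it. The margin is a factor $n^{\pm\varepsilon}$ in the first row and $1\pm\varepsilon$ in the others. The first three rows follow from Lemma 4.1, and the last from Theorems 4.3 and 5.2.*

## 5 Minimal Group Size

We now let both $t$ and $w$ vary. Write $\mathbb E_\lambda$ for expectation under the constant intensity $\lambda$. The regression then targets the ratio $\mathbb E_\lambda[wt]/\mathbb E_\lambda[w]$. A well-chosen denominator might seem able to cancel more bias than a correction of $t$ alone. We show that it cannot improve the constant, unless the rule degenerates at some intensity.

**Definition 5.1.** A rule is *stable at $\lambda$* if
$$\mathbb E_\lambda\bigl[(w/r)^2(1+t^2)\bigr]+\frac{r}{\mathbb E_\lambda[w]}\preceq1 .$$

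For every rule in Table 1 and every $\lambda>0$, the left side is bounded. Stability allows it to grow at any subpolynomial rate.

**Theorem 5.2.** Suppose that a rule is exact at the constant $\log\lambda$ for every $\lambda>\lambda_0$.

(a) If it is stable at every $\lambda>\lambda_0$, then $\liminf r/\log n>0$.

(b) If it is stable at every $\lambda>0$, then
$$\liminf\frac{\lambda_0r}{\log n}\ge\frac{2\rho}{\pi^2}.$$

*Proof.* See Appendix C. ∎

Theorems 4.3 and 5.2 identify the minimal expected count as $(2\rho/\pi^2)\log n$. The totals are sufficient statistics at every group size, so this cost comes entirely from the closed form. Because counts are integers, $\mathbb E_\lambda[wt]$ and $\mathbb E_\lambda[w]$ are entire functions of $\lambda$. Their ratio must imitate $\log\lambda$, which changes by $2\pi i$ around the origin. The proof quantifies this conflict.

## 6 Spatial Modeling

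We finally allow the inputs to lie anywhere in their cubes. The reference posterior $p(f_*\mid y)$ uses all the individual locations and outputs. The approximation uses only the centroids, totals, and group size.

**Theorem 6.1.** Let $d\le3$, and let $z_j$ be the centroid of the inputs in cube $j$. Suppose that $r\preceq1$ and $\liminf\lambda_0r/\log n>2\rho/\pi^2$. Then the rule of Theorem 4.3 is exact at every $f_0\in\mathcal H$ with $e^{f_0}\ge\lambda_0$.

*Proof.* See Appendix D. ∎

Logarithmic groups thus satisfy the demands of both approximations. In the Matérn case the constant remains optimal in the sense of Theorem 5.2(b), since $\mathcal H$ contains the constants and the placement $x_i=z_{\omega_i}$ is allowed.

## 7 Conclusion

This study determines the finest granularity at which a stable sample quasi-likelihood reproduces Poisson Gaussian process regression. Correcting the summary statistic reduces the required count per group from $n^\rho$ to $(2\rho/\pi^2)\log n$. Changing the variance brings no further reduction.

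**Limitations.** The results are asymptotic and concern finitely many random new inputs, fixed hyperparameters, and equal group sizes. The condition $\nu>d$ excludes the Laplacian covariance function. The optimal statistic needs a lower bound $\lambda_0$ on the intensity, while $G$ does not. For rules that are stable only above $\lambda_0$, we obtain the order $\log n$ but not the constant. Rules that are unstable above $\lambda_0$ are not covered by the lower bound.

**Future Works.** Bernoulli outputs have the same integer structure, and their threshold is a natural next target. It also remains to find the group size needed for learning the hyperparameters.

## A Gaussian Process Regression

In the Matérn case, $\mathcal H$ is the Sobolev space $H^\sigma(\mathcal X)$ with $\sigma=\nu+d/2$, up to equivalence of norms, and we put $\ell\equiv n^{-1/(2\nu+d)}$. In the Gaussian case, $\mathcal H$ embeds continuously in every $H^\sigma(\mathcal X)$. We write $P_n\approx Q_n$ when the total variation distance tends to zero in probability.

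### A.1 Regular Functions

For $f_0\in\mathcal H$, take $g_n=f_0$.

Matérn paths are almost surely Hölder of every order $\beta<\nu$. As in van der Vaart and van Zanten (2011), extend such a function to $\mathbb R^d$ with compact support and apply a smooth frequency cutoff at $1/\ell$. The uniform error is $O(\ell^\beta)$ and the $H^\sigma$ norm is $O(\ell^{\beta-\sigma})$. Regularity follows from $n\ell^{2\nu}=\ell^{-d}=n^{1-2\rho}$.

For the Gaussian covariance, rescale to unit length scale and variance. In one coordinate, the functions $x^je^{-x^2/2}/\sqrt{j!}$ are orthonormal in $\mathcal H$. Hence $e^{-x^2/2}\sum_{j\le\log n}(x^2/2)^j/j!$ has squared norm $\sum_{j\le\log n}\binom{2j}{j}4^{-j}\le1+\log n$. On bounded sets it approaches $1$ faster than any power of $n$. Products over the coordinates show that constants are regular.

### A.2 Posterior Norms

A *design* is a finite family of points $z_j$ with deterministic weights $a_j>0$, such that the total weight in each cube is $rn^{o(1)}$, uniformly over the cubes. The complete inputs with weights $\lambda_i$ form one example. Define
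$$\langle g,h\rangle_a\equiv\langle g,h\rangle_{\mathcal H}+\sum_ja_jg(z_j)h(z_j).$$
The reproducing kernel $k_a$ of this inner product is the posterior covariance for Gaussian observations with precisions $a_j$. Put $\phi_j\equiv k_a(z_j,\cdot)$, and let $\Sigma_a$ be the Gram matrix of $k_a$ at $X_*$. Minimum norm interpolation gives
$$|h|_*^2\equiv h(X_*)^\top\Sigma_a^{-1}h(X_*)=\min\{\|g\|_a^2:g(X_*)=h(X_*)\}\le\|h\|_a^2. \tag{3}$$
The law $\mathcal N(\cdot,\Sigma_a)$ changes by $o(1)$ in total variation if its mean moves by $o(1)$ in $|\cdot|_*$ and its covariance stays between $(1\pm o(1))\Sigma_a$.

For numbers $c_j$ and independent centered variables $\eta_j$, Cauchy–Schwarz and independence give
$$\Bigl\|\sum_ja_jc_j\phi_j\Bigr\|_a^2\le\sum_ja_jc_j^2,\qquad \mathbb E\Bigl\|\sum_j\eta_j\phi_j\Bigr\|_a^2=\sum_j\operatorname{Var}(\eta_j)\|\phi_j\|_a^2. \tag{4}$$

**Lemma A.1.** (a) Uniformly over $\|g\|_a\le1$,
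$$\|g\|_{L^2}\preceq n^{-1/2},\qquad\|g\|_\infty\preceq n^{-\rho},\qquad\|\nabla g\|_\infty\preceq n^{-\rho+1/(2\nu+d)}.$$
In particular, $k_a(x,x)\preceq n^{-2\rho}$.

(b) Let $h_n$ be independent of $X_*$, with $\|h_n\|_a\preceq n^{1/2-\rho-\varepsilon}$ for some $\varepsilon\ge0$. Then $h_n(X_*)\preceq n^{-\rho-\varepsilon}$. If $\varepsilon>0$ and every cube has weight at most $Cr$, then $|h_n|_*\to0$ in probability.

*Proof.* (a) We use the sampling inequality of Arcangéli, López de Silanes, and Torrens (2007). For $\sigma>d/2$ and a finite set $Z\subset\mathcal X$ with sufficiently small fill distance $\delta$,
$$\|g\|_{L^2}^2\le C\Bigl(\delta^{2\sigma}\|g\|_{H^\sigma}^2+\delta^d\sum_{z\in Z}g(z)^2\Bigr).$$
Choose from each cube a design point that minimizes $|g|$. Then $\delta^d\le C/m$. Since $m\ge n^{1/3}$ and $2\sigma>3d$, we obtain $n\|g\|_{L^2}^2\preceq\|g\|_a^2$. The other two bounds follow from the interpolation inequality
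$$\|\nabla^lg\|_\infty\le C\|g\|_{L^2}^{1-\beta}\|g\|_{H^\sigma}^{\beta},\qquad\beta=(l+d/2)/\sigma<1,\quad l=0,1.$$
In the Gaussian case, take $\sigma$ arbitrarily large.

(b) The first claim follows from the $L^2$ bound and Markov's inequality. By (3), the second follows if any values $c\in\mathbb R^{n_*}$ can be interpolated, for large $n$, with $\|g\|_a^2\le C(X_*)n^{2\rho}|c|^2$. In the Gaussian case, fixed interpolants do this. In the Matérn case, use smooth bumps of width $\ell\ge m^{-1/d}$. Their squared norms are $O(\ell^{-2\nu}+n\ell^d)=O(n^{2\rho})$. ∎

### A.3 Random Variances

**Lemma A.2.** Let $(w_j,t_j)$ be independent pairs with $w_j\ge0$, such that $a_j\equiv\mathbb Ew_j$ defines a design. Suppose that numbers $\theta_j$ and functions $g_n\in\mathcal H$ satisfy
$$\|g_n\|_{\mathcal H}\preceq n^{1/2-\rho},\qquad e_j\equiv\theta_j-g_n(z_j)\preceq n^{-\rho}.$$
Put $\xi_j\equiv w_j(t_j-\theta_j)$, and suppose that $\operatorname{Var}w_j+\operatorname{Var}\xi_j\preceq a_j$ and $\mathbb E\xi_j\preceq a_jn^{-\rho}$. Then $\bar g\equiv\sum_j(a_j\theta_j+\xi_j)\phi_j$ satisfies
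$$\|\bar g-g_n\|_a\preceq n^{1/2-\rho},\qquad\mathcal N(\mu_q,\Sigma_q)\approx\mathcal N(\bar g(X_*),\Sigma_a).$$

*Proof.* For $h\in\mathcal H$,
$$\langle\bar g-g_n,h\rangle_a=\sum_j(a_je_j+\xi_j)h(z_j)-\langle g_n,h\rangle_{\mathcal H}.$$
The first claim follows from (4), $\sum_ja_j\preceq n$, and $\|\phi_j\|_a\preceq n^{-\rho}$.

Let $\Delta\equiv\sum_j(w_j-a_j)\phi_j\otimes\phi_j$. Its expected squared Hilbert–Schmidt norm is $\sum_j\operatorname{Var}(w_j)\|\phi_j\|_a^4\preceq n^{1-4\rho}$. Hence $\|\Delta\|\preceq n^{1/2-2\rho}$, and with probability tending to one, $\Sigma_q$ lies between $(1\pm\|\Delta\|)^{-1}\Sigma_a$. The posterior mean function $\hat g$ solves $(I+\Delta)\hat g=\sum_jw_jt_j\phi_j$, so
$$(I+\Delta)(\hat g-g_n)=\bar g-g_n+\sum_j(w_j-a_j)e_j\phi_j .$$
By (4), the last sum has norm $\preceq n^{1/2-2\rho}$. Therefore $\|\hat g-\bar g\|_a\preceq n^{1-3\rho}$. Since $\rho>1/3$, (3) completes the proof. ∎

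### A.4 The Complete-Data Posterior

**Lemma A.3.** Let $f_0$ be regular, and let the inputs lie anywhere in their cubes. For the design $(x_i,\lambda_i)$, define
$$g^{\mathrm c}\equiv\sum_i\bigl(\lambda_if_0(x_i)+y_i-\lambda_i\bigr)k_\lambda(x_i,\cdot).$$
Then $\|g^{\mathrm c}-g_n\|_\lambda\preceq n^{1/2-\rho}$ and $p(f_*\mid y)\approx\mathcal N(g^{\mathrm c}(X_*),\Sigma_\lambda)$.

*Proof.* The first claim is Lemma A.2 with $w_i=\lambda_i$, $\theta_i=f_0(x_i)$, and $\xi_i=y_i-\lambda_i$.

Put $v_i\equiv f(x_i)-f_0(x_i)$. Up to a constant, the log likelihood is
$$\sum_i\bigl((y_i-\lambda_i)v_i-\tfrac12\lambda_iv_i^2\bigr)-\Psi(v),\qquad\Psi(v)\equiv\sum_i\lambda_i\bigl(e^{v_i}-1-v_i-\tfrac12v_i^2\bigr).$$
Let $\Pi$ be the posterior, and let $\Pi_0$ be the posterior with $\Psi$ removed. The latter is Gaussian with mean $g^{\mathrm c}$ and covariance $k_\lambda$. Both have the same conditional law given $v$, so it suffices to compare their laws of $v$, with repeated inputs identified.

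Let $\eta\equiv n^{1-3\rho}$ and $K\equiv\{v:\sum_i\lambda_iv_i^4\le\eta\}$. Split $f-f_0$ into $f-g^{\mathrm c}$, $g^{\mathrm c}-g_n$, and $g_n-f_0$. Lemma A.1 gives
$$\mathbb E_{\Pi_0}\sum_i\lambda_iv_i^4\preceq n^{1-4\rho}+\|g^{\mathrm c}-g_n\|_\infty^2\|g^{\mathrm c}-g_n\|_\lambda^2\preceq\eta^2 .$$
Thus $\Pi_0(K)\to1$ in probability.

For large $n$, every $v\in3K$ has $|v_i|\le1$, and hence $|e^{v_i}-1-v_i|\le v_i^2$. Consequently $\Psi$ is $9\sqrt\eta$-Lipschitz on $3K$ for the norm $(\sum_i\lambda_iv_i^2)^{1/2}$. Extend it to a function $\tilde\Psi$ with the same Lipschitz constant. The precision of $\Pi_0$ dominates the square of this norm, so Gaussian concentration gives
$$1\le\mathbb E_{\Pi_0}\exp\bigl(\tau(\mathbb E_{\Pi_0}\tilde\Psi-\tilde\Psi)\bigr)\le e^{81\eta\tau^2/2},\qquad\tau=1,2.$$
Hence $\exp(\mathbb E_{\Pi_0}\tilde\Psi-\tilde\Psi)\to1$ in $L^2(\Pi_0)$. It follows that $\Pi(\cdot\mid3K)\approx\Pi_0$, and so $\Pi(K\mid3K)\to1$.

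It remains to show that $\Pi(K)\to1$. Borell's lemma (Borell 1974) states that if a log-concave probability measure gives mass $p$ to a symmetric convex set $K$, then it gives mass at most $(1-p)^2/p$ to the complement of $3K$. Fix $p\in(1/2,1)$ and suppose that $\Pi(K)<p<\Pi(K\mid3K)$. By continuity, $\Pi(K\mid\tau K)=p$ for some $\tau>3$. Applying the lemma to the log-concave measure $\Pi(\cdot\mid\tau K)$ yields
$$\Pi(K\mid3K)\le\frac{p}{1-(1-p)^2/p}<1 .$$
This event has vanishing probability. Thus $\Pi(K)\to1$ in probability, and $\Pi\approx\Pi_0$. ∎

**Lemma A.4.** Let a rule be exact at the constant $\log\lambda$, and put $\bar\theta\equiv\mathbb E_\lambda[wt]/\mathbb E_\lambda[w]$. Suppose that $r\preceq\mathbb E_\lambda w\preceq r$, $\bar\theta\preceq1$, and $\operatorname{Var}w+\operatorname{Var}(w(t-\bar\theta))\preceq r$. Then $\bar\theta-\log\lambda\preceq n^{-\rho}$.

*Proof.* Apply Lemma A.2 with $\theta_j=\bar\theta$, so that $\mathbb E\xi_j=0$. For $g_n$, use $\bar\theta$ times the approximant of the constant $1$. By Lemma A.1, the approximate posterior at the first new input concentrates within $n^{-\rho+\varepsilon}$ of $\bar\theta$, for every $\varepsilon>0$. By Lemmas A.1 and A.3, the exact posterior concentrates within $n^{-\rho+\varepsilon}$ of $\log\lambda$. Exactness forces these two intervals to meet for large $n$. ∎

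## B Corrected Summary Statistics

### B.1 Proof of Lemma 4.1

Take $a_j=\mu_j$ and $\theta_j=\log(\mu_j/r)$. Then $\xi_j=s_j(T(s_j)-\log\mu_j)$, read as zero when $s_j=0$. Put $\xi_j'\equiv\xi_j-(s_j-\mu_j)$. We have the identity $\mathbb E[S_\mu h(S_\mu)]=\mu\,\mathbb Eh(S_\mu+1)$ and the inequality
$$0\le s\log(s/\mu)-s+\mu\le(s-\mu)^2/\mu. \tag{5}$$
Since $\mu_j$ has order $r$, they give
$$\mathbb E\xi_j'=\mathbb E\xi_j=\mu_jb(\mu_j),\qquad\mathbb E[\xi_j'^2]=O(1+\delta_n^2r).$$

(a) Lemma A.2 applies, with
$$\bar g=g^{\mathrm s}+\sum_j\xi_j'\phi_j,\qquad g^{\mathrm s}\equiv\sum_j(\mu_j\theta_j+s_j-\mu_j)\phi_j .$$
The matrix $\sum_j\mu_j\phi_j(X_*)\phi_j(X_*)^\top$ is at most $\Sigma_\mu$, by the definition of $\|\cdot\|_\mu$. Hence
$$\mathbb E\Bigl|\sum_j(\xi_j'-\mathbb E\xi_j')\phi_j\Bigr|_*^2\le n_*\max_j\frac{\operatorname{Var}\xi_j'}{\mu_j}\to0 .$$
By (4), $\|\sum_j\mathbb E[\xi_j']\phi_j\|_\mu\preceq n^{1/2-\rho-\varepsilon}$, so this part is negligible by Lemma A.1(b). Therefore
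$$\mathcal N(\mu_q,\Sigma_q)\approx\mathcal N(g^{\mathrm s}(X_*),\Sigma_\mu). \tag{6}$$
When $x_i=z_{\omega_i}$, we have $g^{\mathrm s}=g^{\mathrm c}$ and $\Sigma_\mu=\Sigma_\lambda$. Lemma A.3 proves the claim.

(b) Here $\bar\theta-\log\lambda=b(r\lambda)=O(1)$, and the moment bounds above verify the hypotheses of Lemma A.4. ∎

For $T(s)=\log s$, the quantity $\mu b(\mu)$ is the expectation of the middle term in (5). It is continuous, positive, and at most $1$. Its lower limit as $\mu\to\infty$ is at least $1/2$, by the central limit theorem and Fatou's lemma. Thus $b(\mu)$ has order $1/\mu$ on $[\lambda_0,\infty)$.

### B.2 Proof of Lemma 4.2

Put $L\equiv M-M^{3/4}$, $q(\alpha)\equiv(1+\alpha)/(\alpha B(\alpha))$, and $u\equiv1/2-\alpha$. Then
$$\log B(\alpha)=\pi M(\tan\pi u-\pi u)+\pi^2M^{3/4}u .$$
The function $\pi(\tan\pi u-\pi u)$ is nonnegative and equals $1/\alpha+O(1)$. Since $M\ge1$,
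$$q(\alpha)\bigl(1+\log(1/\alpha)\bigr)\le Ce^{-\pi^2M^{3/4}u}. \tag{7}$$

On $\operatorname{Re}\zeta=1/2$, the cotangent is purely imaginary, so $|B(\zeta)|=|1-1/\zeta|=1$. The bracket in the definition of $D_M$ therefore has modulus at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{dy}{|3/2+iy|\,|u+iy|}\le C\log(1/u)\le Cu^{-1/9}.$$
Integrating against (7) gives $|D_M(s)|\le CM^{-2/3}$. This absolute convergence also justifies the exchange of expectation and integrals below.

Fix $\mu\ge M$ and let $F(\zeta)\equiv e^{-\mu/\zeta}B(\zeta)/(1+\zeta)$. Since $\mathbb E(1-1/\zeta)^{S_\mu}=e^{-\mu/\zeta}$,
$$\mathbb E\,D_M(S_\mu+1)=\int_0^{1/2}q(\alpha)I(\alpha)\,d\alpha,\qquad I(\alpha)\equiv\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{F(\zeta)}{\zeta-\alpha}\,d\zeta .$$

The function $\pi\cot\pi\zeta-1/\zeta$ is bounded and analytic on $0\le\operatorname{Re}\zeta\le1/2$. Its real part is zero on the left boundary and negative on the right boundary. By the maximum principle for a strip, the real part is nonpositive throughout. Since $\operatorname{Re}(1/\zeta)>0$ and $\mu\ge M$, it follows that
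$$|F(\zeta)|\le\frac{e^{-\pi^2L(1/2-\operatorname{Re}\zeta)}}{|1+\zeta|},\qquad0<\operatorname{Re}\zeta\le\tfrac12 .$$
Move the contour of $I(\alpha)$ to $\operatorname{Re}\zeta=\varepsilon<\alpha$, collect the residue at $\alpha$, and let $\varepsilon\downarrow0$. This gives
$$|I(\alpha)-F(\alpha)|\le\frac{e^{-\pi^2L/2}}{2\pi}\int_{\mathbb R}\frac{dy}{|1+iy|\,|iy-\alpha|}\le Ce^{-\pi^2L/2}\log(1/\alpha).$$
Finally,
$$\int_0^{1/2}q(\alpha)F(\alpha)\,d\alpha=\int_0^{1/2}e^{-\mu/\alpha}\frac{d\alpha}{\alpha}=E_1(2\mu).$$
By (7), $|\mathbb E\,D_M(S_\mu+1)-E_1(2\mu)|\le Ce^{-\pi^2L/2}$. Combining this with (2) proves the lemma. ∎

## C Minimal Group Size

It suffices to consider subsequences on which $\lambda_0r/\log n\to c<\infty$. Put $A_n(\lambda)\equiv\mathbb E_\lambda[wt]$ and $W_n(\lambda)\equiv\mathbb E_\lambda[w]$. The law of a group given its total does not depend on $\lambda$, so
$$A_n(\lambda)=\sum_{s\ge0}\alpha_se^{-r\lambda}\frac{(r\lambda)^s}{s!},\qquad\alpha_s\equiv\mathbb E[wt\mid\text{total}=s], \tag{8}$$
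and likewise for $W_n$. Stability at one $\lambda'>\lambda_0$ and Cauchy–Schwarz show that both series are entire, with
$$|A_n(\lambda)|+|W_n(\lambda)|\le n^{o(1)}\exp\bigl(r|\lambda-\lambda'|^2/(2\lambda')\bigr),\qquad\lambda\in\mathbb C. \tag{9}$$
For $\theta\in\mathbb C$, define
$$R_n(\theta)\equiv A_n(e^\theta)-\theta W_n(e^\theta),\qquad U(\theta)\equiv\limsup\frac{\log|R_n(\theta)|}{\log n}.$$
Since $r\preceq1$, stability implies the hypotheses of Lemma A.4. Hence
$$U(\theta)\le-\rho\qquad\text{for real }\theta>\log\lambda_0. \tag{10}$$

**Lemma C.1.** There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\theta_1\in\mathbb R$ and $\beta_1,\beta_2\ge0$. Suppose that $U\le-\beta_1$ on $[\theta_1-7,\theta_1+7]$ and that $|R_n|\preceq n^{\beta_2}$ uniformly on the disc $|\theta-\theta_1|\le7$. Then $W_n(e^{\theta_1})\preceq n^{\beta_2-\kappa\beta_1}$.

*Proof.* In the upper half of the disc, let $\kappa$ be the harmonic measure of the diameter seen from $\theta_1+2\pi i$. Subharmonicity of $\log|R_n|$ and the reverse Fatou lemma give $U(\theta_1+2\pi i)\le\beta_2-\kappa\beta_1$. The same bound holds for $U(\theta_1)$. Now use
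$$R_n(\theta_1)-R_n(\theta_1+2\pi i)=2\pi i\,W_n(e^{\theta_1}).\qquad∎$$

### C.1 Proof of Theorem 5.2(a)

Suppose that $c=0$. By (9) and (10), Lemma C.1 applies with $\theta_1=\log\lambda_0+8$, $\beta_1=\rho$, and $\beta_2=0$. It gives $W_n(e^{\theta_1})\preceq n^{-\kappa\rho}$, which contradicts stability. ∎

### C.2 Proof of Theorem 5.2(b)

By part (a), $c>0$. Suppose that $c<2\rho/\pi^2$.

**Truncation.** Fix $J,\varepsilon>0$. By Stirling's formula, there is a finite set of intensities such that, for large $n$, each $s\le J\log n$ has $\mathbb P(S_{r\lambda}=s)\ge n^{-\varepsilon}$ at one of them. Also $\alpha_s^2\,\mathbb P(S_{r\lambda}=s)\le\mathbb E_\lambda[w^2t^2]\preceq1$. Thus $\max_{s\le J\log n}|\alpha_s|\preceq1$, and the same holds for the coefficients of $W_n$. By a diagonal argument, this remains true for some $J=J_n\to\infty$.

Truncate both series at $J_n\log n$, and keep the same notation. At each fixed $\lambda>0$, Cauchy–Schwarz and the Poisson tail bound show that the change is smaller than every power of $1/n$. Hence (10) still holds, and $W_n(\lambda)\ge n^{-o(1)}$ for every $\lambda>0$. Moreover, (8) now gives
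$$|A_n(\lambda)|+|W_n(\lambda)|\le n^{o(1)}e^{r(|\lambda|-\operatorname{Re}\lambda)}\qquad\text{uniformly on }\mathbb C. \tag{11}$$

**A change of variable.** For $\operatorname{Re}\zeta>0$, let
$$\arctan(1/\zeta)\equiv\frac1{2i}\bigl(\log(\zeta+i)-\log(\zeta-i)\bigr),$$
with principal logarithms. Its real part lies in $(0,\pi/2)$. Define
$$\chi(\zeta)\equiv\zeta\arctan(1/\zeta),\qquad\Theta(\zeta)\equiv\log\lambda_0+2\log\zeta+2\log\arctan(1/\zeta).$$
Then $|\operatorname{Im}\Theta|<2\pi$. Also $\lambda=e^\Theta=\lambda_0\chi^2$ satisfies $|\lambda|-\operatorname{Re}\lambda=2\lambda_0(\operatorname{Im}\chi)^2$.

The function $\operatorname{Im}\chi$ is bounded. Indeed, $\chi\to1$ at infinity, and near $\pm i$ the logarithmic singularity enters $\operatorname{Im}\chi$ multiplied by $\operatorname{Re}\zeta\le|\zeta\mp i|$. The boundary values at $\zeta=i\tau$ are as follows.

- For $0<|\tau|<1$, we have $\operatorname{Im}\chi=\pi\tau/2$. By (11), $U(\Theta)\le c\pi^2\tau^2/2$.
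- For $|\tau|>1$, we have $\chi=\tau\operatorname{artanh}(1/\tau)>1$, and $\Theta$ is real. By (10), $U(\Theta)\le-\rho$.

Transfer these functions conformally to the unit disc. The function $\Theta$ has bounded imaginary part, so it belongs to the Hardy space $H^2$. By (11), $A_n(e^\Theta)$ and $W_n(e^\Theta)$ are bounded. Hence $R_n\circ\Theta$ belongs to this Hardy space too. Its log modulus is therefore at most the Poisson integral of its boundary log modulus (Garnett 1981, Chapter II).

After division by $\log n$, the boundary log modulus is at most $C+\log(1+|\Theta(i\tau)|)$, which is integrable against the Poisson kernel. For $x>0$, the reverse Fatou lemma yields
$$U(\Theta(x))\le\frac{2x}{\pi}\left(\frac{c\pi^2}{2}\int_0^1\frac{\tau^2\,d\tau}{x^2+\tau^2}-\rho\int_1^\infty\frac{d\tau}{x^2+\tau^2}\right)\le\frac{2x}{\pi}\left(\frac{c\pi^2}{2}-\frac{\rho}{1+x^2}\right).$$

**The contradiction.** As $x\downarrow0$, the last bracket tends to a negative number, and $e^{\Theta(x)/2}\sim\sqrt{\lambda_0}\,\pi x/2$. Thus there is $\gamma>0$ such that $U(\theta)\le-\gamma e^{\theta/2}$ for all sufficiently negative real $\theta$. For very negative $\theta_1$, this bound and (11) allow us to apply Lemma C.1 with
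$$\beta_1=\gamma e^{(\theta_1-7)/2},\qquad\beta_2=2c\lambda_0^{-1}e^{\theta_1+7}.$$
Choose $\theta_1$ so negative that $\beta_2<\kappa\beta_1$. Then $W_n(e^{\theta_1})$ is polynomially small, which contradicts $W_n(e^{\theta_1})\ge n^{-o(1)}$. ∎

## D Spatial Modeling

### D.1 Proof of Theorem 6.1

The cubes have diameter $n^{-1/d+o(1)}$. Put $\theta_j\equiv\log(\mu_j/r)$ and $e_j\equiv\theta_j-f_0(z_j)$. For $d=1$, $f_0$ is Lipschitz, so $e_j\preceq n^{-1}$. For $d=2,3$, we have $f_0\in C^2$ because $\nu>2$. The linear Taylor terms of $e^{f_0}$ cancel at the centroid, so $e_j\preceq n^{-2/d}$. In all cases $e_j\preceq n^{-2/3}$.

Each $s_j$ is Poisson with mean $\mu_j\ge\lambda_0r$. The derivation of (6) therefore applies with $g_n=f_0$. By Lemma A.3, it remains to compare $\mathcal N(g^{\mathrm s}(X_*),\Sigma_\mu)$ with $\mathcal N(g^{\mathrm c}(X_*),\Sigma_\lambda)$.

Let $\Lambda_i(h)\equiv h(x_i)-h(z_{\omega_i})$. Since $\nu>d$ and $d\le3$,
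$$\frac12-\rho+\frac1{2\nu+d}-\frac1d\le\frac{d-4}{6d}\le-\frac1{18}.$$
The gradient bound in Lemma A.1 thus gives $\Lambda_i(h)\preceq n^{-1/2-1/18}\|h\|_\mu$. By Cauchy–Schwarz,
$$\langle g,h\rangle_\lambda-\langle g,h\rangle_\mu\preceq n^{-1/18}\|g\|_\mu\|h\|_\mu. \tag{12}$$
In particular, $\Sigma_\lambda$ lies between $(1\pm o(1))\Sigma_\mu$.

For the means, the definitions of $g^{\mathrm c}$ and $g^{\mathrm s}$ give
$$\langle g^{\mathrm c}-g^{\mathrm s},h\rangle_\mu=\bigl(\langle g^{\mathrm c}-f_0,h\rangle_\mu-\langle g^{\mathrm c}-f_0,h\rangle_\lambda\bigr)+\sum_i(y_i-\lambda_i)\Lambda_i(h)-\sum_j\mu_je_jh(z_j).$$
Regard the three terms as functionals of $h$. The first has norm $\preceq n^{1/2-\rho-1/18}$, by (12) and Lemma A.3. The second has norm $\preceq n^{-1/18}$, by independence. The third has norm $\preceq n^{-1/6}$, by (4). Hence $\|g^{\mathrm c}-g^{\mathrm s}\|_\mu\preceq n^{1/2-\rho-1/18}$, and Lemma A.1(b) gives $|g^{\mathrm c}-g^{\mathrm s}|_*\to0$ in probability. ∎
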